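\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{typearea}
\typearea{12}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\Rd}{\mathbf{R}^{d}}
\newcommand{\Ptwo}{\mathcal{P}_{2}(\mathbf{R}^{d})}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}_{\mathcal{F}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}

\title{A one-point proof of the convergence rate of accelerated gradient descent
for functionals of probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tanaka proved that an accelerated gradient method for transport maps
minimizes a transport convex and transport $L$-smooth functional of probability measures
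at the rate $\mathrm{O}(1/n^{2})$.
We give a short, self-contained proof of this theorem.
Each step of the method is described by an inequality between two quadratic functions
that differ by a constant.
It is therefore enough to test the inequality at one point,
and at the current momentum iterate no cross terms appear.
We obtain an explicit bound for every $n$.
We also note that the theorem remains true
when no map transports the initial measure to the given optimal one.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the minimization of a functional whose variable is a probability measure.
Writing $\Ptwo$ for the Borel probability measures on $\Rd$ with finite second moment,
we study the problem
\begin{align}
\min_{\mu \in \Ptwo} \cF(\mu)
\label{eq:problem}
\end{align}
for a functional $\cF: \Ptwo \to \mathbf{R}$.
Throughout, the minimum is supposed to be attained at a measure $\mu_{\ast}$.

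Tanaka \cite{Tanaka} approaches Problem~\eqref{eq:problem}
by applying Nesterov's momentum technique \cite{Nesterov83}
to maps that push an initial measure $\mu_{0}$ forward.
The main theorem of that paper, \cite[Thm.~5.5]{Tanaka},
says that the error after $n$ steps is $\mathrm{O}(1/n^{2})$
if $\cF$ is convex and smooth with respect to such maps.
Our purpose is to prove this theorem, for the same algorithm and the same parameters,
with as little computation as possible.

\subsection{Related work}
\label{sec:related}

The proof in \cite[Sect.~A.3.4]{Tanaka} follows the Lyapunov method of \cite{WRJ}.
It estimates the increment of a Lyapunov function
through two lemmas and five auxiliary quantities.
Later studies \cite{TLG, Nylof, Ushiyama} obtain the same rate for related algorithms
by lifting the functional to a Hilbert space of maps, a device due to P.-L.~Lions.
The rate then comes from the usual analysis of accelerated methods in that space.
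Some analysis of this kind is unavoidable.
Indeed, for a Dirac measure $\mu_{0}$ and $\cF(\mu) = \int V \dd\mu$,
Tanaka's algorithm is an accelerated gradient method for $V$ on $\Rd$.

A new proof should thus be compared with the short Euclidean proofs.
The closest is that of Bansal and Gupta \cite[Sect.~5]{BG},
who treat the same three-sequence scheme with other weights.
They expand a difference of squared distances to the minimizer,
regroup the function values,
bound two differences of values by inner products,
and check that the resulting three inner products cancel.
Carrying this over to maps is the shortest earlier route to Tanaka's theorem that we know.

The proof of Beck and Teboulle \cite{BT} (see also \cite[Thm.~5.10]{Chewi})
adds two weighted copies of a one-step inequality and completes a square.
A recent argument, reported in \cite[Sect.~4.5]{Gasnikov},
applies a one-step lemma to a rescaled objective that changes at each iteration.
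Nesterov's estimate sequences \cite[Sect.~2.2]{Nesterov18}
add tangent functions to a quadratic and keep track of its minimum value by a recursion.
Their relation to Lyapunov functions is explained in \cite[Sect.~4.4]{AST}.

\subsection{Contribution}

We replace the computation in these proofs by an evaluation at one point.
If the minimizer in the Lyapunov function is replaced by a variable,
and the objective at that variable by its tangent,
then the increment no longer depends on the variable.
We may therefore move the variable to the current momentum iterate.
There the old distance vanishes and the new one is the length of the momentum step.
What remains is the single chain~\eqref{eq:one_point}.
No cross terms have to be cancelled, no square has to be completed,
no minimum value has to be computed, and the objective is not rescaled.

The ingredients are not ours.
The lifting is that of Lions,
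the quadratics are those of the standard Lyapunov function \cite{BG, WRJ, Tanaka}
read in the manner of estimate sequences,
and the use of the affine tangent to handle the averaging step goes back at least to
Tseng \cite{Tseng}.
As in the proofs above, each step uses smoothness once and convexity twice.
The simplification lies in the one-point verification,
which we have not seen in the literature.

We also remove the hypothesis \cite[Assumption~5.1]{Tanaka}
that $\mu_{\ast}$ is a push-forward of $\mu_{0}$.
This addition is independent of the main proof.
It rests on the known fact that convexity of this strong kind makes some Dirac measure optimal;
see \cite[Sect.~2.2]{DFN} and \cite[Sect.~3.1]{Ushiyama}.
We include its proof.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} fixes notation.
Sections~\ref{sec:flow} and~\ref{sec:convex} recall the algorithm and the hypotheses of \cite{Tanaka}.
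Section~\ref{sec:rate} states the results, and Section~\ref{sec:concl} comments on their scope.
Their proofs are in Appendix~\ref{sec:proofs}.

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Notation}

The symbols $\| \cdot \|$ and $\langle \cdot, \cdot \rangle$ without subscripts refer to $\Rd$.
All maps are Borel, $\id$ is the identity of $\Rd$,
and $T_{\#}\mu$ is the image of a measure $\mu$ under a map $T$.
We write $L^{2}(\mu)$ for the space of maps $T: \Rd \to \Rd$ with $\int \| T \|^{2} \dd\mu < \infty$.

Fix any initial measure $\mu_{0} \in \Ptwo$, possibly with atoms.
We work in $H := L^{2}(\mu_{0})$,
with inner product $\langle S, T \rangle_{H} := \int \langle S, T \rangle \dd\mu_{0}$
and norm $\| \cdot \|_{H}$.

\subsection{Gradient of a functional}

For each $\mu \in \Ptwo$, let a vector field $\cG[\mu]: \Rd \to \Rd$ be given.
In \cite[Def.~2.3]{Tanaka} this field is a gradient of $\cF$,
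characterized by a chain rule along flows.
We need only the inequalities of Section~\ref{sec:convex}, and not the chain rule.
For $S \in H$, we abbreviate
\begin{align}
f(S) := \cF(S_{\#}\mu_{0}),
\qquad
g_{S} := \cG[S_{\#}\mu_{0}] \circ S.
\notag
\end{align}

\section{Discrete accelerated gradient flow}
\label{sec:flow}

For $L > 0$ and $n \geq 0$, put
\begin{align}
a_{n} := \frac{(n+1)(n+2)}{16L},
\qquad
h_{n} := a_{n+1} - a_{n} = \frac{n+2}{8L}.
\notag
\end{align}
These weights satisfy
\begin{align}
L h_{n}^{2} = \frac{(n+2)^{2}}{64L} \leq a_{n+1}.
\label{eq:weights}
\end{align}
The algorithm of \cite[(3.12)--(3.15), (5.4), (5.5)]{Tanaka}
starts from $X_{0} = Y_{0} = Z_{0} = \id$ and reads
\begin{align}
a_{n+1} X_{n+1} & = a_{n} Y_{n} + h_{n} Z_{n},
\label{eq:X} \\
Y_{n+1} & = X_{n+1} - \frac{1}{L} \, g_{X_{n+1}},
\label{eq:Y} \\
Z_{n+1} & = Z_{n} - h_{n} \, g_{X_{n+1}}.
\label{eq:Z}
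\end{align}
Its output is the measure $\hat{\nu}_{n} := (Y_{n})_{\#}\mu_{0}$,
so that $\cF(\hat{\nu}_{n}) = f(Y_{n})$.
We call $Z_{n}$ the momentum iterate,
and we omit the superscript ``ac'' used in \cite{Tanaka}.

\section{Convexity and $L$-smoothness of functionals}
\label{sec:convex}

\begin{dfn}[{\cite[Defs.~4.1 and 4.5]{Tanaka}}]
Consider the inequalities
\begin{align}
0
\leq
\cF(T_{\#}\mu) - \cF(S_{\#}\mu)
- \int \langle \cG[S_{\#}\mu] \circ S, \, T - S \rangle \dd\mu
\leq
\frac{L}{2} \int \| T - S \|^{2} \dd\mu.
\label{eq:hyp}
\end{align}
We call $\cF$ \emph{transport convex} if the left one holds
for all $\mu \in \Ptwo$ and $S, T \in L^{2}(\mu)$,
and \emph{transport $L$-smooth} if the right one does.%
\footnote{
In \cite{Tanaka} the maps are called square integrable without naming a measure.
We take it to be $\mu$, since the inequalities are applied there with $S = \id$.
Nothing is lost if Lebesgue measure is meant.
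Any $\mu \in \Ptwo$ equals $R_{\#}\lambda$ for a Borel map $R$,
where $\lambda$ is the uniform measure on $[0,1]^{d}$.
For $S, T \in L^{2}(\mu)$, the maps $S \circ R$ and $T \circ R$, extended by zero,
are Lebesgue square integrable,
and \eqref{eq:hyp} for $(\lambda, S \circ R, T \circ R)$ is \eqref{eq:hyp} for $(\mu, S, T)$.}
\end{dfn}

From now on $\cF$ has both properties.

\begin{rem}
\label{rem:L2}
It is implicit in \cite{Tanaka} that $g_{S} \in H$ for $S \in H$,
so that all the iterates are defined and lie in $H$.
To confirm it, let $v_{k}$ equal $g_{S}$ where $\| g_{S} \| \leq k$ and $0$ elsewhere.
Smoothness with $\mu = \mu_{0}$ and $T = S - v_{k}/L$ gives
$\cF(\mu_{\ast}) \leq f(S) - \| v_{k} \|_{H}^{2}/(2L)$,
and monotone convergence yields $\| g_{S} \|_{H} < \infty$.
\end{rem}

For $S \in H$, the \emph{tangent} of $f$ at $S$ is the affine function
$\ell_{S}(T) := f(S) + \langle g_{S}, T - S \rangle_{H}$.
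Take $\mu = \mu_{0}$ in~\eqref{eq:hyp}.
The left inequality, and the right one with $T = S - g_{S}/L$, become
\begin{align}
& \ell_{S} \leq f \quad \text{on } H,
\label{eq:convex} \\
& f\Big( S - \frac{1}{L} \, g_{S} \Big) + \frac{1}{2L} \| g_{S} \|_{H}^{2} \leq f(S) = \ell_{S}(S).
\label{eq:descent}
\end{align}

\section{Estimate of the convergence rate}
\label{sec:rate}

The idea of the estimate is to record the state of the algorithm in the quadratic function
\begin{align}
Q_{n}(T) := a_{n} f(Y_{n}) + \frac{1}{2} \| T - Z_{n} \|_{H}^{2}
\qquad (T \in H).
\label{eq:Q}
\end{align}
A test at $T = Z_{n}$ will show that one step raises this function by at most $h_{n} f$.
Summing over the steps gives the following theorem.

\begin{thm}
\label{thm:main}
Let $\cF$ be transport convex and transport $L$-smooth,
and let $\hat{\nu}_{n}$ be the output of \eqref{eq:X}--\eqref{eq:Z}.
Let $X_{\ast} \in H$ be any map with $f(X_{\ast}) = \cF(\mu_{\ast})$.
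Then, for every $n \geq 0$,
\begin{align}
\cF(\hat{\nu}_{n}) - \cF(\mu_{\ast})
\leq
\frac{2 \, (\cF(\mu_{0}) - \cF(\mu_{\ast})) + 8L \, \| X_{\ast} - \id \|_{H}^{2}}{(n+1)(n+2)}.
\label{eq:rate}
\end{align}
\end{thm}

Assumption~5.1 of \cite{Tanaka} supplies a map with $(X_{\ast})_{\#}\mu_{0} = \mu_{\ast}$.
This map belongs to $H$ because $\mu_{\ast} \in \Ptwo$.
Hence Theorem~\ref{thm:main} contains \cite[Thm.~5.5]{Tanaka}.
The next proposition shows that the assumption can be dropped.

\begin{prop}
\label{prop:dirac}
Let $\cF$ be transport convex and let $m := \int x \dd\mu_{\ast}(x)$.
Then the constant map $X_{\ast} \equiv m$ satisfies $f(X_{\ast}) = \cF(\mu_{\ast})$.
\end{prop}

\section{Concluding remarks}
\label{sec:concl}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:dirac},
the rate $\mathrm{O}(1/n^{2})$ holds from every initial measure in $\Ptwo$.
For a point cloud $\mu_{0}$,
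the constant depends on the cloud only through $\cF(\mu_{0})$ and $\int \| x - m \|^{2} \dd\mu_{0}(x)$.
The proof uses the formula for $a_{n}$ only in~\eqref{eq:weights} and in its last line,
so it gives the rate $\mathrm{O}(1/a_{n})$
for any positive increasing weights with $L (a_{n+1} - a_{n})^{2} \leq a_{n+1}$.

Like the original theorem, the result does not cover the negative entropy.
Proximal methods for that functional are studied in \cite{Nylof, Ushiyama}.

\begin{thebibliography}{99}

\bibitem{BG}
N.~Bansal and A.~Gupta.
Potential-function proofs for gradient methods.
\emph{Theory of Computing}, 15(4):1--32, 2019. arXiv:1712.04581.

\bibitem{BT}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\emph{SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{Chewi}
S.~Chewi.
Lectures on optimization.
arXiv:2605.07006, 2026.

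\bibitem{AST}
A.~d'Aspremont, D.~Scieur, and A.~Taylor.
Acceleration methods.
\emph{Foundations and Trends in Optimization}, 5(1--2):1--245, 2021. arXiv:2101.09545.

\bibitem{DFN}
S.~Di~Marino, S.~Farinelli, and E.~Naldi.
On the stability of proximal operators in Wasserstein spaces under different notions of convexity.
arXiv:2607.08209, 2026.

\bibitem{Gasnikov}
A.~V.~Gasnikov et al.
How to look inside the black box: A survey of Yu.~E.~Nesterov's contributions.
arXiv:2611.07114, 2026.

\bibitem{Nesterov83}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $\mathrm{O}(1/k^{2})$.
\emph{Soviet Mathematics Doklady}, 27(2):372--376, 1983.

\bibitem{Nesterov18}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}.
Springer, second edition, 2018.

\bibitem{Nylof}
J.~Nyl\"of, S.~Nietert, J.~Pallage, G.~Ferrari-Trecate, D.~Kuhn, and J.~Lygeros.
An accelerated proximal gradient method for Wasserstein space.
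arXiv:2611.08468, 2026.

\bibitem{Tanaka}
K.~Tanaka.
Accelerated gradient descent method for functionals of probability measures
by new convexity and smoothness based on transport maps.
arXiv:2305.05127, 2023.

\bibitem{TLG}
J.~Tang, Q.~Li, and W.~Gangbo.
Nesterov acceleration in optimizing over probability measures.
arXiv:2607.23008, 2026.

\bibitem{Tseng}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, 2008.

\bibitem{Ushiyama}
K.~Ushiyama, Y.~Feng, K.~Fujii, Y.~Fujimoto, and N.~Isobe.
Wasserstein accelerated proximal gradient algorithms.
arXiv:2611.03524, 2026.

\bibitem{WRJ}
A.~C.~Wilson, B.~Recht, and M.~I.~Jordan.
A Lyapunov analysis of accelerated methods in optimization.
\emph{Journal of Machine Learning Research}, 22(113):1--34, 2021.

\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

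\begin{proof}
Fix $n$, and write $g := g_{X_{n+1}}$ and $\ell := \ell_{X_{n+1}}$.
We claim that the functions in~\eqref{eq:Q} satisfy
\begin{align}
Q_{n+1}(T) \leq Q_{n}(T) + h_{n} \, \ell(T)
\qquad (T \in H).
\label{eq:step}
\end{align}
Since $Z_{n+1} = Z_{n} - h_{n} g$,
each side is $\frac{1}{2} \| T \|_{H}^{2} - \langle Z_{n+1}, T \rangle_{H}$ plus a constant.
So it suffices to check~\eqref{eq:step} at one point, and we choose $T = Z_{n}$:
\begin{align}
\begin{aligned}
Q_{n+1}(Z_{n})
& = a_{n+1} f(Y_{n+1}) + \tfrac{1}{2} h_{n}^{2} \| g \|_{H}^{2}
&& \text{by \eqref{eq:Z}} \\
& \leq a_{n+1} \, \ell(X_{n+1})
&& \text{by \eqref{eq:weights}, \eqref{eq:Y}, and \eqref{eq:descent}} \\
& = a_{n} \, \ell(Y_{n}) + h_{n} \, \ell(Z_{n})
&& \text{by \eqref{eq:X}, as $\ell$ is affine} \\
& \leq Q_{n}(Z_{n}) + h_{n} \, \ell(Z_{n})
&& \text{by \eqref{eq:convex}.}
\end{aligned}
\label{eq:one_point}
\end{align}
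This proves~\eqref{eq:step}.
As $\ell \leq f$, it follows that $Q_{n+1} \leq Q_{n} + (a_{n+1} - a_{n}) f$ for all $n$.
Summing these inequalities at $X_{\ast}$ gives
\begin{align}
a_{n} f(Y_{n})
\leq
Q_{n}(X_{\ast})
\leq
a_{0} \cF(\mu_{0}) + \tfrac{1}{2} \| X_{\ast} - \id \|_{H}^{2} + (a_{n} - a_{0}) \cF(\mu_{\ast}).
\notag
\end{align}
Division by $a_{n} = (n+1)(n+2)/(16L)$ yields~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dirac}}

\begin{proof}
The left inequality in~\eqref{eq:hyp} with $\mu = \mu_{\ast}$, $S \equiv m$, and $T = \id$ reads
\begin{align}
\cF(\mu_{\ast}) - \cF(\delta_{m})
\geq
\Big\langle \cG[\delta_{m}](m), \, \int (x - m) \dd\mu_{\ast}(x) \Big\rangle
= 0.
\notag
\end{align}
Since $\mu_{\ast}$ is optimal, $f(X_{\ast}) = \cF(\delta_{m}) = \cF(\mu_{\ast})$.
\end{proof}

\end{document}
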